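# Learning random circuits from classical shadows is nearly as hard as simulating them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows of random quantum circuits have been proposed as public keys for signatures that need neither one-way functions nor quantum communication. The proposal rests on a new conjecture: the circuit cannot be learned from its shadows. We derive this conjecture from the average-case hardness of computing output probabilities, the problem underlying random circuit sampling. Our result holds for almost every all-to-all layout on $n$ qubits with depth between $\omega(\log n)$ and $\mathrm{polylog}(n)$. Any algorithm that learns the circuit from polynomially many local shadows can be used to compute output probabilities with a slowdown of $2^{\tilde O(\sqrt n)}$, whereas known algorithms take time $2^{\Omega(n)}$. The same holds for any algorithm that knows the circuit and merely distinguishes its shadows from random bits. In particular, an efficient classical test separating random circuit samples from uniform noise would give a subexponential classical simulation. The main ingredient is a self-correction theorem, which turns any predictor weakly correlated with the output probabilities into an accurate one.

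---

Quantum cryptography may survive even if one-way functions do not exist [1]. Fefferman, Ghosh, Sinha and Yuen proposed to realize it by assuming that random circuits are hard to learn from their output states [2]. Niroula *et al.* [3] removed the quantum communication from the resulting signature scheme. Their secret key is a shallow all-to-all random circuit, and their public key is a list of classical shadows [4, 5] of its output state. Security rests on their *computational no-learning from shadows* conjecture.

The evidence for this conjecture consists of the failure of known attacks and of lower bounds against restricted learners, such as low-degree and statistical-query algorithms [3, 6, 7]. Recent results give reasons to want more. Brickwork random circuits of logarithmic depth can be learned from their output states [8], and the study of proper learning has reached all-to-all layouts [9]. Another candidate designed to avoid one-way functions turned out to imply them [10, 11].

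A much older source of hardness is the problem of computing the output probabilities of a *known* random circuit [12]. Khurana and Tomer built one-way puzzles from it [13], and such puzzles give specially constructed distributions that are hard to learn properly [14]. These results do not show that random circuits themselves are hard to learn. Indeed, a learner seems useless for computing probabilities, since it only returns a circuit that we already know.

In this work, we show that a learner can nevertheless be used to compute probabilities. To our knowledge, this is the first reduction that bases the hardness of learning random circuits of two-qubit gates on the hardness of simulating them.

## Security from simulation hardness

We consider circuits of depth $d$ with independent random two-qubit gates, for example discretized Haar-random gates. A level-$m$ shadow measures $m$ qubits in a joint Clifford basis and the others in single-qubit Pauli bases. The experiment of Ref. [3] uses $m=4$.

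Suppose that an adversary, given the circuit, distinguishes $T$ shadows from uniformly random outcomes with advantage $\varepsilon$. Let $L=\log(2^m nT/\varepsilon)$. If $d$ is at least a large constant times $L$, then for almost every layout the adversary yields a quantum algorithm for the output probabilities with slowdown

$$\exp O\big(L^2\sqrt{nd}\big).$$

This is Theorem 2 of the Supplementary Information (SI). It has three consequences.

First, no-learning from shadows holds at depth $\log^2 n$, provided that computing output probabilities takes quantum time $2^{n^\gamma}$ for some $\gamma>1/2$ (Corollary 1). The conclusion covers improper learners and public keys generated under Pauli noise. The public key is pseudorandom even to someone who holds the secret key. If computing probabilities takes time $2^{\kappa n}$, learning takes time $2^{(\kappa-o(1))n}$.

Second, the reduction uses the adversary as a black box. If the probabilities remain this hard to compute with an NP oracle, then so does learning, although such an oracle inverts every one-way function.

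Third, standard random circuit sampling has no efficient classical verification unless it can be simulated classically in subexponential time (Corollary 2). This also holds on the square lattice at depth $\sqrt n\log^2 n$. The closest earlier result is due to Stilck França and García-Patrón [15]. They obtain a simulation from a sequence of tests that refute every mock distribution proposed by a skeptic. From one test against the uniform distribution they obtain only a small heavy-output bias. Here that one test gives a full simulation.

## Self-correction

Write $F(C)=2^n|\langle 0|C|0\rangle|^2$. A hybrid argument turns the adversary into a bounded function $A(C)$ whose correlation with $F(C)-1$ is at least $2^{-L}$. Almost all of $A$ may be adversarial error. Polynomial interpolation, the usual tool for random circuits, requires nearly exact values [12, 16] and does not apply.

Theorem 1 recovers $F$ from any such $A$, much as the Goldreich–Levin algorithm recovers a parity from a weak predictor [17]. We construct a linear operator on functions of the circuit that is close to the rank-one projector onto $F-1$. Its action can be estimated by resampling $O(L^2\sqrt{nd})$ gates and reweighting the predictor's answer. Applied to $A$, it removes the error and leaves a multiple of $F-1$.

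The condition $d=\Omega(L)$ is necessary if the probabilities are hard to compute, since a correlation of $2^{-O(d)}$ is always easy to achieve (SI Sec. II).

## Outlook

The reductions are unconditional, but the resulting security is not. It needs subexponential hardness, which is quantitatively stronger than the assumption of Ref. [13]. The results are asymptotic, and they cover neither the size nor the specific gate set of the experiment in Ref. [3]. For signatures we retain that paper's statistical hypothesis that state certification is sound.

We do not prove the exponential gap between forging and verifying conjectured in Ref. [3]. No assumption consistent with $\mathrm P=\mathrm{NP}$ can give forging time $2^{\omega(n)}$, because a padded NP search would find an accepted key in time $2^{O(n)}$. It remains open whether the slowdown can be made polynomial, and whether learning from copies of the state admits a similar reduction.

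## References

1. W. Kretschmer, Quantum pseudorandomness and classical complexity, TQC (2021).
2. B. Fefferman, S. Ghosh, M. Sinha and H. Yuen, The hardness of learning quantum circuits and its cryptographic applications, arXiv:2504.15343.
3. P. Niroula *et al.*, Digital signatures with classical shadows on near-term quantum computers, arXiv:2602.04859.
4. H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).
5. H.-Y. Huang, J. Preskill and M. Soleimanifar, Certifying almost all quantum states with few single-qubit measurements, FOCS (2024).
6. S. Chen, W. Gong, J. Haferkamp and Y. Quek, arXiv:2505.22743.
7. A. Nietner *et al.*, arXiv:2305.05765.
8. S. Arunachalam, Q. Huang and M. Sinha, arXiv:2609.39821.
9. S. Kordonowy and J. Watkins, arXiv:2608.20162.
10. J. Carrasco *et al.*, arXiv:2609.15842.
11. A. Gulati, D. Khurana and K. Tomer, arXiv:2609.30253.
12. A. Bouland, B. Fefferman, C. Nirkhe and U. Vazirani, Nat. Phys. **15**, 159 (2019).
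13. D. Khurana and K. Tomer, Founding quantum cryptography on quantum advantage, arXiv:2409.15248.
14. T. Hiroka, M.-H. Hsieh and T. Morimae, arXiv:2507.01292.
15. D. Stilck França and R. García-Patrón, A game of quantum advantage: linking verification and simulation, arXiv:2011.12173.
16. H. Krovi, arXiv:2206.05642.
17. O. Goldreich and L. Levin, A hard-core predicate for all one-way functions, STOC (1989).
18. D. Aharonov, X. Gao, Z. Landau, Y. Liu and U. Vazirani, A polynomial-time classical algorithm for noisy random circuit sampling, STOC (2023).
19. A. Harrow and R. Low, Commun. Math. Phys. **291**, 257 (2009).
20. F. Verstraete, M. Wolf, D. Pérez-García and J. I. Cirac, Phys. Rev. Lett. **96**, 220601 (2006).
21. A. Dalzell, N. Hunter-Jones and F. Brandão, PRX Quantum **3**, 010333 (2022).
22. I. Arad, A. Kitaev, Z. Landau and U. Vazirani, arXiv:1301.1162.
23. S. Bravyi, D. Gosset and R. Movassagh, Nat. Phys. **17**, 337 (2021).
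24. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013), Theorem 3.1.

## Methods

### Output Probabilities as a Many-Body State

A function of independent gates is a vector in a tensor product with one factor per gate. The Pauli-path expansion [18] shows that $F-1$ is a superposition of trajectories of the Markov chain that governs Pauli supports [19]. We build a local Hamiltonian for this vector from reversible moves, following the usual correspondence between Markov chains and parent Hamiltonians [20].

The main step is to prove a constant spectral gap. One family of moves resamples the first half of a trajectory, and a time-reversed family resamples the second half. A trace computation bounds the number of vectors nearly fixed by both families in terms of the circuit's collision probability. Anticoncentration, which we prove using the biased walk of Ref. [21], leaves room for only one.

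### Filtering the Predictor

A gapped Hamiltonian of norm $O(nd)$ has a Chebyshev approximate ground-state projector of degree $O(L\sqrt{nd})$ [22]. A similar square-root saving underlies the subexponential algorithm for constant-depth circuits in Ref. [23]. Here the projector acts on the adversary's prediction, viewed as a function of the circuit. Each of its terms touches few gates and can be evaluated by Monte Carlo sampling.

---

# Supplementary Material

Throughout, $n$ is even and sufficiently large, $d\le n$ is a multiple of 4, and logarithms are binary.

## I. Security from self-correction

**Definition 1 (Random circuits).** A *layout* is a sequence of $d$ perfect matchings of $n$ qubits. It is known to all algorithms. The ensemble $\mathcal C$ places an independent gate $G=G_{\rm Cl}G_0$ on each matched pair. Here $G_{\rm Cl}$ is a uniform two-qubit Clifford. The factor $G_0$ is drawn independently from any efficiently samplable distribution on a finite set of two-qubit unitaries with efficiently computable entries. A gate is described by the pair $(G_{\rm Cl},G_0)$.

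This includes Haar-random gates discretized to any polynomial number of bits, as well as Clifford+$T$ ensembles. The *square-lattice layout* cycles through the four brickwork matchings of the $\sqrt n\times\sqrt n$ torus, where $\sqrt n$ is even.

Let $F(C)=2^n|\langle0|C|0\rangle|^2$ and $f=F-1$. An algorithm *estimates $F$ to error $\eta$* if its output $\tilde F$ satisfies $\mathbb E(\tilde F-F(C))^2\le\eta^2$, averaged over $C\sim\mathcal C$ and its own randomness.

**Theorem 1 (Self-correction).** *There is a constant $c>0$ with the following property. Let $L\ge\log n$, and consider either of two settings.*

*(a) $L\le cd$, and the layout lies outside an exceptional set, which depends only on $n,d,L$ and contains at most a $2^{-L}$ fraction of all layouts. Here $B=\exp O(L^2\sqrt{nd})$.*

*(b) $\max\{L^3,\sqrt n\log n\}\le cd$, and the layout is the square lattice. Here $B=\exp O(L^4\sqrt{nd})$.*

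*There is a classical randomized algorithm that, given independent calls to any randomized procedure $A:\mathcal C\to[-1,1]$ with*
$$\mathbb E[A(C)f(C)]\ge2^{-L},$$
*estimates $F$ to error $2^{-L}$ using at most $B$ calls and steps.*

Sections II–V prove this theorem. We first derive its consequences.

### A. Pseudorandomness of shadows

**Definition 2 (Shadows).** A *level-$m$ shadow* of $C$ is a pair $(U,x)$. The setting $U$ is a Clifford on some $m$ qubits, tensored with single-qubit Cliffords on the others. The outcome $x$ comes from measuring $UC|0\rangle$ in the computational basis. A *blank* shadow has a uniformly random $x$ instead.

Settings may be chosen by any efficient randomized rule that sees the earlier shadows but not $C$. Each shot may independently suffer Pauli errors after the gates, drawn from any efficiently samplable distribution independent of $C$.

This covers the Pauli and level-$m$ Clifford protocols of Ref. [3], with or without depolarizing noise.

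**Theorem 2.** *Work in either setting of Theorem 1, and let $2^mT/\varepsilon\le2^L$. Suppose that a quantum algorithm running in time $t$ does one of the following, on average over $C\sim\mathcal C$.*

*(i) Given $C$, it accepts $T$ level-$m$ shadows of $C$ with probability at least $\varepsilon$ higher than it accepts $T$ blank shadows.*

*(ii) Given only $T$ level-$m$ shadows, it outputs a state whose fidelity with $C|0\rangle$ is at least $\varepsilon+2^{-n}$.*

*Then a quantum algorithm estimates $F$ to error $2^{-L}$ in time $t\cdot B^{O(1)}$.*

*Proof.* Case (ii) reduces to (i): run the learner, apply $C^\dagger$, and accept on the outcome $0^n$. With blank shadows the learner's state is independent of $C$. Since $\mathbb E\,C|0\rangle\langle0|C^\dagger=I/2^n$, the test then accepts with probability $2^{-n}$.

For (i), draw $i\in[T]$ uniformly and generate $i-1$ blank shadows. Then draw the $i$th setting $U$, an error pattern $e$, and a uniform outcome $x$. Denote all these data by $\zeta$. They are independent of $C$. Let $D_\zeta(C)\in\{0,1\}$ be the distinguisher's output when the remaining $T-i$ shadows are generated by running $C$. Write $C^e$ for the circuit with the errors inserted. Telescoping over $i$ gives

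$$\mathbb E\Big[D_\zeta(C)\big(2^n|\langle x|UC^e|0\rangle|^2-1\big)\Big]\ge\varepsilon/T.\tag{1}$$

An $m$-qubit stabilizer projector is the average of $2^m$ signed Paulis. Expanding each in a product eigenbasis gives

$$U^\dagger|x\rangle\langle x|U=\sum_{r=1}^{4^m}y_r\,V_r^\dagger|0\rangle\langle0|V_r,\qquad y_r=\pm2^{-m},\qquad \sum_ry_r=1,$$

where each $V_r$ is a product of single-qubit Cliffords. Let $\vartheta_{r,e}(C)$ be $V_rC^e$, with $V_r$ and the errors absorbed into the Clifford factors of the gates. The map $\vartheta_{r,e}$ is a measure-preserving bijection of $\mathcal C$. The second factor in Eq. (1) equals $\sum_ry_rf(\vartheta_{r,e}(C))$.

Define $A(C)$ by drawing $\zeta$ and a uniform $r$, and returning $\mathrm{sign}(y_r)D_\zeta(\vartheta_{r,e}^{-1}(C))$. A change of variables in Eq. (1) gives
$$\mathbb E[Af]\ge\varepsilon/(2^mT)\ge2^{-L}.$$
Each call takes quantum time $t+\mathrm{poly}(n,2^L)$. Apply Theorem 1. ∎

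The proof uses the adversary only as a black box, so it also applies to adversaries with oracles.

### B. Security of signatures

Fix a gate distribution and a layout for each $n$. The hardness assumption concerns only a known circuit.

**Conjecture 1 (Hardness of output probabilities).** *For some $\gamma>1/2$, no quantum algorithm running in time $2^{n^\gamma}$ estimates $F$ to error $1/n$ for infinitely many $n$.*

The conjecture is intended for universal gates on typical all-to-all layouts of superlogarithmic depth. For these circuits we know of no algorithm running in time $2^{o(n)}$. Amplitude estimation takes time $2^{n/2}\mathrm{poly}(n)$.

In Protocol 1 of Ref. [3], the secret key is a pair of independent circuits $C^0,C^1$, and the public key contains $T$ shadows of each. The signature of a bit $b$ is $C^b$, which the verifier certifies against the corresponding shadows.

Call certification *sound* if there is a constant $\phi>0$ such that, except with negligible probability over the keys, it rejects every circuit whose output has fidelity below $\phi$ with the true state. Ref. [3] derives this property from a bound on relaxation times and a union bound.

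**Corollary 1 (No-learning from shadows).** *Let $\omega(\log n)\le d\le\mathrm{polylog}(n)$, and take layouts outside the exceptional sets of Theorem 1(a) for $L=\lfloor cd\rfloor$. Assume Conjecture 1. Let $T=\mathrm{poly}(n)$ and $m=O(\log n)$.*

*Then every quantum algorithm running in time $2^{n^\gamma/2}$ has negligible advantage in task (i) and negligible expected fidelity in task (ii). If certification is sound, such an algorithm, given one signature, forges a signature of the other bit with negligible probability.*

*Proof.* The quantity $\varepsilon=2^{m-L}T$ is negligible, and $B=\exp(\sqrt n\,\mathrm{polylog}\,n)$. By Theorem 2, achieving (i) or (ii) with this $\varepsilon$ for infinitely many $n$ would contradict Conjecture 1.

Suppose that a forger succeeds with probability $p$. Place the challenge shadows in a random position of the public key, and generate the other half honestly. With probability $p/2$, the forger requests the signature that we know and forges the other. Running its circuit gives expected fidelity at least $\phi(p/2-\mathrm{negl}(n))$. Hence $p$ is negligible. ∎

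### C. Verification of random circuit sampling

**Corollary 2.** *Work in either setting of Theorem 1. Suppose that a classical time-$t$ algorithm, given $C\sim\mathcal C$, distinguishes one output sample of $C$ from a uniform string with advantage $2^{-L}$. Then in classical time $t\cdot B^{O(1)}$ one can estimate $F$ to error $2^{-L}$, and sample the output distribution of $C$ with average total variation error $O(2^{-L})$.*

*Proof.* For $T=1$ and $m=0$, the reduction in Theorem 2(i) never runs $C$, so it is classical. By absorbing bit flips into the last layer, it also estimates $F_x=2^n|\langle x|C|0\rangle|^2$ for each $x$.

Clip this estimate to $[0,2^L]$, and let $g_x$ be its mean for fixed $C$. Section V shows that $\mathbb EF^2\le3$, so $\mathbb E_{C,x}|g_x-F_x|\le4\cdot2^{-L}$ for uniform $x$. Now draw uniform strings, accepting each with probability $2^{-L}$ times its clipped estimate. An accepted string has distribution within $\mathbb E_x|g_x-F_x|$ of the target. Stop after $2^{2L}$ trials. This adds error $O(2^{-L})$ unless $\mathbb E_xg_x<1/2$, which happens with probability $O(2^{-L})$ over $C$. ∎

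This covers every benchmark that averages a bounded, efficiently computable score over the samples. Tests that process many samples jointly fall under Theorem 2, where the resulting algorithm is quantum.

## II. Pauli paths and their supports

The *wires* of a layout are the pairs $(t,i)$ with $0\le t\le d$ and $i\in[n]$. Wires with $t\in\{0,d\}$ are *boundary* wires. A *trajectory* $S=(S_0,\dots,S_d)$ assigns a bit to each wire.

The *sites* are the gates together with $n$ input sites. A gate in layer $t$ has two incoming wires at time $t-1$ and two outgoing wires at time $t$. An input site lies in layer 0 and has one outgoing wire. A gate is *active* if its incoming bits are not $00$.

Give each site $v$ an independent label $\xi_v$. At an input site the label is a uniform bit. At a gate it is $01$, $10$ or $11$, with probabilities $\frac15,\frac15,\frac35$. The labels determine a trajectory $S(\xi)$: input sites and active gates output their labels, and inactive gates output $00$.

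Let $p_v(S)$ be the probability that $\xi_v$ maps the incoming bits of $S$ at $v$ to its outgoing bits. The law of $S(\xi)$ is $\nu(S)=\prod_vp_v(S)$. Call $S$ *valid* if $\nu(S)>0$. Equivalently, each gate has incoming bits $00$ exactly when it has outgoing bits $00$.

Let $P_t$ be the transition matrix from $S_{t-1}$ to $S_t$, and put
$$\pi(s)=3^{|s|}4^{-n},\qquad h(s)=2^n3^{-|s|}.$$
Each $P_t$ is reversible with respect to $\pi$, and $h\pi$ is the uniform distribution. For a valid $S$ with $\mathrm{act}(S)$ active gates, define

$$\mu(S)=\nu(S)h(S_d)=15^{-\mathrm{act}(S)}\,3^{|S_1|+\dots+|S_{d-1}|}.\tag{2}$$

Both validity and $\mu$ are invariant under time reversal, and $\mu(0)=1$.

For a pair $\sigma=(\sigma_{\rm out},\sigma_{\rm in})$ of two-qubit Paulis, neither equal to the identity, let
$$e_\sigma(G)=\tfrac{\sqrt{15}}4\,\mathrm{tr}(\sigma_{\rm out}G\sigma_{\rm in}G^\dagger).$$
Set $e_\sigma=1$ if both are the identity, and $e_\sigma=0$ if exactly one is.

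A *Pauli path* assigns a Pauli to each wire, using only $I$ and $Z$ on boundary wires. Its *support* marks the non-identity wires. Write $\sigma(v)$ for its labels around gate $v$.

**Lemma 1** (cf. Ref. [18]). *The 226 nonzero functions $e_\sigma$ are orthonormal, and $\sum_\sigma e_\sigma(G)^2=226$ for every $G$. Moreover,*

$$F(C)=\sum_{S\ \mathrm{valid}}15^{-\mathrm{act}(S)/2}\sum_{\text{paths with support }S}\ \prod_{\text{gates }v}e_{\sigma(v)}(G_v).\tag{3}$$

*The term $S=0$ equals 1, and $Z:=\mathbb EF^2=\sum_S\mu(S)$.*

*Proof.* Conjugation by $G$ acts on the 15 non-identity Paulis by an orthogonal matrix with entries $e_\sigma(G)/\sqrt{15}$. This gives the sum of squares. The Clifford factor includes a uniform Pauli, so each entry has mean zero and distinct rows are uncorrelated. It also makes each row a uniformly chosen row of the matrix of $G_0$, up to sign. This gives orthonormality.

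For Eq. (3), write $|0\rangle\langle0|=2^{-n}\sum_{Q\in\{I,Z\}^n}Q$ and expand in Paulis after each layer. There are $3^{|S_1|+\dots+|S_{d-1}|}$ paths with support $S$, so the formula for $Z$ follows from Eq. (2). ∎

Lemma 1 also explains the depth condition. Let $A(C)=\pm1$ be the result of measuring the first qubit of $C|0\rangle$. Its mean is the part of Eq. (3) with $S_d=10\cdots0$. Among these trajectories, $2^d$ have weight one at all times. They alone give $\mathbb E[Af]\ge\frac13(2/5)^d$.

Let $\xi^j$ be $\xi$ with the label of site $j$ independently resampled. Let $D_j$ be the set of wires on which $S(\xi)$ and $S(\xi^j)$ differ.

**Definition 3 (Mixing layout).** A layout is *$(w,\delta)$-mixing* if $w\le d/4$ and both it and its time reversal satisfy:

- (M1) $Z\le2+\delta$.
- (M2) $P_{3d/4+1}\cdots P_d\,h\ge1-\delta$ pointwise.
- (M3) $\Pr[|D_j|>w]\le\delta$ for every site $j$.

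## III. A gapped parent Hamiltonian

Place a qubit on each wire, and define
$$|\Omega\rangle=\sum_{S\ne0\ \mathrm{valid}}\sqrt{\mu(S)}\,|S\rangle.$$

**Theorem 3.** *Suppose that the layout is $(w,\delta)$-mixing, with $2^{-n}\le\delta\le1/4$. There is a real symmetric operator $H$ such that:*

1. *$H$ is a sum of $nd\,2^{O(w)}$ explicitly computable terms, each of norm at most 1 and acting on $O(w)$ wires.*
2. *$H\succeq0$ and $\|H\|=O(nd)$.*
3. *$|\langle\Omega|\Omega\rangle-1|\le3\delta$ and $\langle\Omega|H|\Omega\rangle=O(nd\,\delta)$.*
4. *The second smallest eigenvalue of $H$ is at least $1/100$.*

### A. Construction and locality

Let $p_v(S,S')$ be the probability that one label $\xi_v$ is consistent with both $S$ and $S'$ at $v$. Write $S|_v$ for the bits on the wires at $v$. For each site $j$ in layers $0,\dots,d/2$, define

$$\langle S|M_j|S'\rangle=\mathbf 1\big[|S\oplus S'|\le w\big]\sqrt{p_j(S)p_j(S')}\prod_{\substack{v\ne j\\ S|_v\ne S'|_v}}\frac{p_v(S,S')}{\sqrt{p_v(S)p_v(S')}},\tag{4}$$

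with $0/0=0$. A bar denotes the corresponding object for the time-reversed layout. Thus the operators $\bar M_j$ are indexed by the output sites and the gates in layers $d/2+1,\dots,d$. Set

$$H=\sum_j(I-M_j)+\sum_j(I-\bar M_j)+\sum_{\text{gates }v}\mathbf 1[p_v(S)=0],$$

where the last terms are diagonal projectors.

*Proof of parts 1 and 2.* Split $M_j$ according to $D=S\oplus S'$. An entry can be nonzero only if every wire in $D$ leaves either $j$ or a gate with an incoming wire in $D$. Exploring $D$ forward from $j$ specifies it by $O(w)$ binary choices, so there are $2^{O(w)}$ possibilities. For fixed $D$, the operator acts on $O(w)$ wires. It flips the bits in $D$ with a coefficient in $[0,1]$, so its norm is at most 1. This proves part 1.

A nonzero entry of $M_j$ joins trajectories with the same set of sites at which $p_v=0$. Let $\tilde\nu(S)$ be the product of the nonzero factors $p_v(S)$. For a nonzero entry,

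$$\langle S|M_j|S'\rangle\sqrt{\frac{\tilde\nu(S')}{\tilde\nu(S)}}=p_j(S')\prod_{\substack{v\ne j\\ S|_v\ne S'|_v}}\frac{p_v(S,S')}{p_v(S)}.$$

Fix $S$ and the incoming bits of $S'$ at a site. The factor for that site, taken to be 1 when absent, sums to at most 1 over the outgoing bits of $S'$. Summing from the last layer to the first shows that $M_j$ is similar to a substochastic matrix. It is symmetric, so $\|M_j\|\le1$. The same holds for $\bar M_j$, which proves part 2. ∎

The span of the valid trajectories is therefore invariant, and $H\succeq I$ on its orthogonal complement. We work on this span for the rest of the section.

### B. Energy of the target state

For valid trajectories, Eq. (4) reads

$$\langle S|M_j|S'\rangle=\frac{\Pr[S(\xi)=S,\ S(\xi^j)=S',\ |D_j|\le w]}{\sqrt{\nu(S)\nu(S')}}.$$

Write a real vector as $|\varphi\rangle=\sum_S\sqrt{\nu(S)}\,u(S)|S\rangle$. Put $u=u(S(\xi))$ and $u^j=u(S(\xi^j))$. Since $(\xi,\xi^j)$ is exchangeable,

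$$\langle\varphi|(I-M_j)|\varphi\rangle=\tfrac12\,\mathbb E\big[(u-u^j)^2;\ |D_j|\le w\big]+\mathbb E\big[u^2;\ |D_j|>w\big].\tag{5}$$

If the two trajectories agree at one time at or after the layer of $j$, they agree at all later times. Since $j$ lies in the first half and $w\le d/4$, the event $|D_j|\le w$ is determined by the labels up to layer $3d/4$. On this event the trajectories have the same $S_d$.

*Proof of part 3.* For $\varphi=\Omega$ we have $u(S)=\sqrt{h(S_d)}\,\mathbf 1[S_d\ne0]$, so the first term of Eq. (5) vanishes. By (M1), $\mathbb Eu^2=\langle\Omega|\Omega\rangle=Z-1\le1+\delta$.

For valid trajectories, $S_d\ne0$ exactly when $S_0\ne0$. Conditioning on the labels up to layer $3d/4$, and using (M2) and (M3), gives

$$\mathbb E\big[u^2;\ |D_j|\le w\big]\ge(1-\delta)\Pr[S_0\ne0,\ |D_j|\le w]\ge1-3\delta.$$

This proves the norm bound and shows that Eq. (5) is at most $4\delta$. The vector $\Omega$ is invariant under time reversal, so the same bound holds for $I-\bar M_j$. ∎

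### C. Spectral gap

Let $\xi'$ be $\xi$ with all labels in layers $0,\dots,d/2$ resampled. Define

$$\langle S|\Theta|S'\rangle=\frac{\Pr[S(\xi)=S,\ S(\xi')=S']\ \mathbf 1[S_d=S'_d]}{\sqrt{\nu(S)\nu(S')}},$$

and define $\bar\Theta$ by time reversal.

**Lemma 2.** *We have $0\preceq\Theta,\bar\Theta\preceq I$ and $(I-\Theta)+(I-\bar\Theta)\preceq2H$.*

*Proof.* Consider the vector-valued function $g(\xi)=u(S(\xi))\,|S_d(\xi)\rangle$. Let $\mathbb E_1$ average over the labels in layers $0,\dots,d/2$. Then
$$\mathbb E\|g\|^2=\langle\varphi|\varphi\rangle,\qquad\mathbb E\|\mathbb E_1g\|^2=\langle\varphi|\Theta|\varphi\rangle,$$
so $0\preceq\Theta\preceq I$.

The Efron–Stein inequality [24] bounds the variance of a function of independent variables by half the sum of its mean squared changes when each variable is resampled. Apply it to each coordinate of $g$, conditionally on the labels in the second half:

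$$\langle\varphi|(I-\Theta)|\varphi\rangle\le\tfrac12\sum_j\mathbb E\|g(\xi)-g(\xi^j)\|^2.$$

If $|D_j|\le w$, the squared norm equals $(u-u^j)^2$. Otherwise it is at most $2u^2+2(u^j)^2$. Comparing with Eq. (5) gives $I-\Theta\preceq2\sum_j(I-M_j)$. Add the time-reversed inequality. ∎

**Lemma 3.** *We have $\mathrm{tr}(\Theta\bar\Theta)\le Z-1+4^{-n}$.*

*Proof.* Write $S=(S^-,s,S^+)$ with $s=S_{d/2}$, and similarly for $S'$. Let $P^+(S)$ be the probability that the forward chain from $s$ produces $S^+$. Let $P^-(S)$ be the probability that the backward chain from $s$ produces $S^-$. By reversibility,

$$\nu(S)=h(S_0)\pi(s)P^-(S)P^+(S),\qquad\bar\nu(S)=h(S_d)\pi(s)P^-(S)P^+(S).$$

Let $Q^+(S,S')$ be the probability that forward chains from $s$ and $s'$, using the same labels, produce $S^+$ and $S'^+$. Define $Q^-$ likewise for backward chains. Then

$$\Pr[S(\xi)=S,\ S(\xi')=S']=h(S_0)\pi(s)P^-(S)\cdot h(S'_0)\pi(s')P^-(S')\cdot Q^+(S,S').$$

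Multiply this by its time reversal and divide by $\sqrt{\nu(S)\nu(S')\bar\nu(S)\bar\nu(S')}$. All factors $P^\pm$ cancel, leaving

$$\langle S|\Theta|S'\rangle\langle S'|\bar\Theta|S\rangle=h(S_0)h(S_d)\,\pi(s)\pi(s')\,Q^-(S,S')\,Q^+(S,S')\,\mathbf 1[S_0=S'_0,\ S_d=S'_d].$$

For $S\ne0$, drop the indicator and sum over $S'^-$, $S'^+$ and $s'$. The result is
$$h(S_0)h(S_d)\pi(s)P^-(S)P^+(S)=\mu(S).$$
For $S=0$, the indicator and validity force $S'=0$, which contributes $4^{-n}$. Finally, $\sum_{S\ne0}\mu(S)=Z-1$. ∎

*Proof of part 4.* Suppose that $H$ has orthonormal eigenvectors $\varphi_1,\varphi_2$ with eigenvalues below $1/100$. They lie in the span of the valid trajectories. For either one, put $a=\langle\varphi|(I-\Theta)|\varphi\rangle$ and $\bar a=\langle\varphi|(I-\bar\Theta)|\varphi\rangle$. Lemma 2 gives $a+\bar a\le1/50$. Since $(1-\sqrt x)^2\le1-x$ on $[0,1]$,

$$\|\Theta^{1/2}\bar\Theta^{1/2}\varphi-\varphi\|\le\sqrt a+\sqrt{\bar a}\le1/5.$$

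It follows that
$$\mathrm{tr}(\Theta\bar\Theta)\ge\sum_{i=1}^2\|\Theta^{1/2}\bar\Theta^{1/2}\varphi_i\|^2\ge1.28.$$
Lemma 3 and (M1) bound the same trace by $1.25+4^{-n}$, a contradiction. ∎

## IV. The self-correction protocol

**Theorem 4.** *Let $\log n\le L\le n/10$ and $w\ge L$. For every $(w,2^{-10L})$-mixing layout, the conclusion of Theorem 1 holds with $B=\exp O(wL\sqrt{nd})$.*

### A. Embedding functions of the circuit

Let $\mathcal H_v$ be the space of real functions of the description of gate $v$, with inner product $\mathbb E[gg']$. Functions on $\mathcal C$ form the space $\bigotimes_v\mathcal H_v$. Let $W\subseteq\mathcal H_v$ be the span of the $e_\sigma$.

Give each of the four legs of $v$ a copy of $\mathbb R^4$ with basis $I,X,Y,Z$. Also give $v$ a *flag* register $\mathbb R|\mathrm{ok}\rangle\oplus W^\perp$. Define an isometry $J=\bigotimes_vJ_v$ by

$$J_ve_\sigma=|\sigma\rangle|\mathrm{ok}\rangle\quad(e_\sigma\ne0),\qquad J_vg=|IIII\rangle|g\rangle\quad(g\in W^\perp).$$

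Now regroup the legs by wires. An internal wire has two legs. Identify their space $\mathbb R^{16}$ isometrically with a qubit tensored with an eight-dimensional flag, so that

$$|II\rangle=|0\rangle|\mathrm{ok}\rangle,\qquad\tfrac1{\sqrt3}\big(|XX\rangle+|YY\rangle+|ZZ\rangle\big)=|1\rangle|\mathrm{ok}\rangle.$$

A boundary wire has one leg. Identify its space with a qubit and a two-dimensional flag, so that $|I\rangle=|0\rangle|\mathrm{ok}\rangle$ and $|Z\rangle=|1\rangle|\mathrm{ok}\rangle$. Equations (2) and (3) become

$$Jf=|\Omega\rangle|\mathrm{ok},\dots,\mathrm{ok}\rangle.$$

Define
$$H'=H\otimes I+\sum_{\rm flags}\big(I-|\mathrm{ok}\rangle\langle\mathrm{ok}|\big).$$
By Theorem 3, its spectrum lies in $[0,\Lambda]$ with $\Lambda=O(nd)$, and its second smallest eigenvalue is at least $\Delta=1/100$. Since $nd\le2^{2L}$, the vector $Jf$ has energy $O(2^{-8L})$. Hence the ground energy is $\lambda=O(2^{-8L})$, and the ground state is within $O(2^{-4L})$ of $Jf$, up to sign.

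### B. An approximate projector

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put

$$q(x)=T_k\!\left(\frac{\Lambda+\Delta-2x}{\Lambda-\Delta}\right)\Big/\,T_k\!\left(\frac{\Lambda+\Delta}{\Lambda-\Delta}\right)=\prod_{i=1}^k\left(1-\frac x{x_i}\right).$$

The roots $x_i$ lie in $[\Delta,\Lambda]$. The denominator is at least $\frac12(1+2\sqrt{\Delta/\Lambda})^k$. Thus some $k=O(L\sqrt{nd})$ gives $|q|\le2^{-4L}$ on $[\Delta,\Lambda]$. The product form gives
$$1\ge q(\lambda)\ge1-100k\lambda=1-O(2^{-6L}).$$
Therefore the operator $K=J^\dagger q(H')J$ satisfies

$$\big\|K-|f\rangle\langle f|\big\|=O(2^{-4L}).\tag{6}$$

Let $a(C)$ be the mean of $A(C)$ over its internal randomness.

**Lemma 4.** *There is a classical randomized procedure $\mathsf{Est}(C)$ with mean $(Ka)(C)$ that calls $A$ once. Its running time and the magnitude of its output are at most $B_0=2^{O(wk)}$.*

*Proof.* Call an operator a *monomial* if it is a tensor product over gates whose non-identity factors have the form
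$$|\sigma\rangle\langle\sigma'|\otimes I\qquad\text{or}\qquad|\sigma\rangle\langle\sigma'|\otimes|\mathrm{ok}\rangle\langle\mathrm{ok}|.$$
A product of monomials is a monomial or zero. By part 1 of Theorem 3, each $I-H'/x_i$ is a combination of $2^{O(w)}$ monomials on $O(w)$ gates, with bounded coefficients. Multiplying out expresses $q(H')$ as a combination of $2^{O(wk)}$ monomials on $O(wk)$ gates, with coefficients at most $2^{O(k)}$ in magnitude.

Applying $J_v^\dagger(\cdot)J_v$ to a non-identity factor gives $|e_\sigma\rangle\langle e_{\sigma'}|$. The one exception is $|IIII\rangle\langle IIII|\otimes I$, which gives $I-\sum_{\sigma\ne IIII}|e_\sigma\rangle\langle e_\sigma|$. By Lemma 1, each of these operators acts as

$$g(G)\ \longmapsto\ \beta\,g(G)+\mathbb E_{G'}\big[\kappa(G,G')\,g(G')\big],\qquad\beta\in\{0,1\},\quad|\kappa|\le225,$$

with an explicit kernel $\kappa$.

Choose a term of the expansion uniformly. Start with weight equal to its coefficient times the number of terms. At each gate $G$ on which it acts, toss a fair coin. On heads, keep $G$ and multiply the weight by $2\beta$. On tails, replace $G$ by a fresh gate $G'$ and multiply the weight by $2\kappa(G,G')$. Call $A$ on the resulting circuit and return its answer times the weight. This has the stated mean and bound. ∎

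Computing the weights and probabilities to $O(wk)$ bits makes the rounding error smaller than $2^{-4L}$.

> **Protocol 1 (Self-correction).**
>
> *Input:* a circuit $C$ and access to $A$. Let $N=\lceil 2^{8L}B_0^2\rceil$.
>
> 1. Let $Y$ be the mean of $N$ independent runs of $\mathsf{Est}(C)$.
> 2. Draw fresh circuits $C_1,\dots,C_N$. Let $Y'$ be the mean of $A(C_i)\,\mathsf{Est}(C_i)$, using independent calls.
> 3. Set $\hat\alpha=\sqrt{\max\{Y',2^{-2L}\}}$ and output $1+Y/\hat\alpha$.

*Proof of Theorem 4.* Put $\alpha=\langle a,f\rangle\ge2^{-L}$. We have $\|a\|\le1$. By Eq. (6) and the choice of $N$, both $Y-\alpha f(C)$ and $Y'-\alpha^2$ have root mean square $O(2^{-4L})$. Also $|\hat\alpha-\alpha|\le2^L|Y'-\alpha^2|$. The error of the output is

$$\frac{Y-\alpha f(C)}{\hat\alpha}+f(C)\,\frac{\alpha-\hat\alpha}{\hat\alpha}.$$

Here $\hat\alpha\ge2^{-L}$ is independent of $C$, and $\|f\|^2=Z-1\le2$. The root mean square error is therefore $O(2^{-2L})$, which is at most $2^{-L}$ for large $n$. The cost is $2^{O(wk)}$. ∎

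## V. Mixing layouts

Theorem 1 follows from Theorem 4 and the next statement.

**Theorem 5.** *Let $c$ be sufficiently small and $L\ge\log n$.*

*(a) If $L\le cd$, all but a $2^{-L}$ fraction of layouts are $(w,2^{-10L})$-mixing, with $L\le w=O(L)$.*

*(b) If $\max\{L^3,\sqrt n\log n\}\le cd$, the square-lattice layout is $(w,2^{-10L})$-mixing, with $L\le w=O(L^3)$.*

Both the uniform distribution on layouts and the class of square-lattice layouts are invariant under time reversal. It is therefore enough to treat one direction.

### A. The dual process

For $R\subseteq[n]$, let $\chi_R(s)=4^{|R|}\,\mathbf 1[s|_R=0]$. Call a gate *mixed* if exactly one of its qubits is in $R$. In one step of the *dual process*, each mixed gate independently removes both its qubits from $R$ with probability $4/5$, and includes both otherwise. This is the biased walk of Ref. [21].

A check on one gate gives $P_t\chi_R=\mathbb E\chi_{R'}$, where $R'$ is the result of this step. If $R_0$ contains each qubit independently with probability $1/3$, then $h=\mathbb E\chi_{R_0}$. Unless stated otherwise, $R_t$ starts from this distribution. With inner products in $L^2(\pi)$, we have $\langle h,\chi_R\rangle=2^{|R|}$. We obtain three facts.

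- The law of $S_t$ is $\pi\cdot\mathbb E\chi_{R_t}$.
- We have $Z=\mathbb E\,2^{|R_d|}$.
- The left side of (M2) is at least $\Pr[R_{d/4}=\emptyset]$, for the process run through layers $d,d-1,\dots,3d/4+1$.

Each mixed gate multiplies the conditional expectation of $z^{|R|}$ by
$$\theta(z)=\frac{4+z^2}{5z}=\theta(4/z).$$
So $z^{|R_t|}$ is a supermartingale for $1\le z\le4$, and $2^{-n}4^{|R_t|}$ is a martingale of mean 1. In particular, $\Pr[R_d=[n]]\le2^{-n}$. Call $R$ *proper* if $R\notin\{\emptyset,[n]\}$. Then

$$Z\le2+Z',\qquad Z'=\mathbb E\big[2^{|R_d|};\ R_d\text{ proper}\big].$$

Write $\rho(R)=\min\{|R|,n-|R|\}$. In the next lemma the layers may be independent random matchings, in which case expectations include them.

**Lemma 5.** *Let $0<\beta\le1$. Suppose that any $b$ consecutive layers take any $R$ to a set $R'$ satisfying*
$$\mathbb Ez^{|R'|}\le\big(1-\beta(1-\theta(z))\big)^{\rho(R)}z^{|R|}\qquad(1\le z\le4).$$
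*If $t_0=\lceil\frac5{2\beta}\ln n\rceil\le d/b$, then $Z'\le6\cdot2^{t_0}\Pr[R_{d-bt_0}\ne\emptyset]$.*

*Proof.* For $1\le z\le2$, define
$$V_z(R)=2^{|R|}(z/2)^{\rho(R)},\qquad W_z(R)=z^{|R|}+(z/2)^n(4/z)^{|R|}.$$
Then $V_z\le W_z\le2V_z$. Also $z(1-\theta(z))=(z-1)(4-z)/5\ge\frac25(z-1)$. Applying the hypothesis at $z$ and $4/z$ gives

$$\mathbb EV_z(R')\le2V_{z'}(R),\qquad z'-1=(1-2\beta/5)(z-1).$$

Start from $V_2(R)=2^{|R|}$ and iterate $t_0$ times, reaching $z\le1+1/n$. With $t=d-bt_0$,

$$Z'\le e\,2^{t_0}\,\mathbb E[V_1(R_t);\ R_t\text{ proper}],\qquad V_1(R)\le1+2^{-n}4^{|R|}.$$

Reweighting by the martingale $2^{-n}4^{|R_t|}$ changes the initial density to $2/3$ and exchanges the probabilities $4/5$ and $1/5$. The complement of the reweighted process therefore has the original law. So each of the two terms contributes $\Pr[R_t\text{ proper}]$. ∎

### B. All-to-all layouts

*Proof of Theorem 5(a).* Here all probabilities include the independent uniform matchings.

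*Extinction.* By the maximal inequality for $2^{-n}4^{|R_t|}$, the size $|R_t|$ ever exceeds $3n/4$ with probability at most $2^{-n/2}$. If $|R|=r\le3n/4$, the expected size after one layer is
$$r-\frac35\cdot\frac{r(n-r)}{n-1}\le0.85\,r.$$
Hence

$$\Pr[R_t\ne\emptyset]\le n(0.85)^t+2^{-n/2}.\tag{7}$$

*Anticoncentration.* Reveal the partners of the unmatched qubits on the smaller side of the cut $(R,[n]\setminus R)$, one at a time. There are at least $\rho(R)/2$ such steps. That side remains the smaller one among the unmatched qubits, so each step gives a mixed gate with conditional probability at least $1/2$. The number $X$ of mixed gates thus satisfies
$$\mathbb E\theta^X\le\left(\frac{1+\theta}2\right)^{\rho(R)/2}\le\left(1-\frac{1-\theta}4\right)^{\rho(R)}.$$
Lemma 5 applies with $b=1$ and $\beta=1/4$. Together with Eq. (7), it gives

$$\mathbb E_{\rm layout}Z'\le n^{O(1)}\big(0.85^d+2^{-n/2}\big).\tag{8}$$

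*Disagreements.* Let $N_t$ count the zeros of $S_t(\xi)$. Under $\pi\chi_R$, the bits in $R$ vanish and each other bit vanishes independently with probability $1/4$. For $y\ge1$, it follows that

$$\mathbb Ey^{N_t}=\left(\frac{3+y}4\right)^n\mathbb E\left(\frac{4y}{3+y}\right)^{|R_t|}\le\mathbb Ey^{N_0}.$$

Since $N_0\sim\mathrm{Bin}(n,1/2)$, the Chernoff bound gives $\Pr[N_t>0.55n]\le e^{-n/200}$.

Specify a site $j$ by its layer and one of its qubits, and let $50\le w\le n/200$. Explore $D_j$ in time order, starting from at most two wires. To process a disagreeing wire, reveal its partner in the next layer and the label of their gate, unless these are already known. When a layer has been processed, reveal the rest of it. Stop after processing $w$ wires, or when some $N_t>0.55n$.

If the partner equals 1 in both trajectories, the gate is active in both and creates no disagreement. Otherwise the partner is a zero of $S(\xi)$ or one of at most $2w+2$ disagreeing wires. This has conditional probability at most
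$$\frac{0.55n+2w+2}{n-2w-1}\le0.6.$$
In that case the gate creates at most $|\xi_v|$ disagreements, and $\mathbb E|\xi_v|=8/5$. So each step creates at most two disagreements, with conditional mean at most $0.96$.

If $|D_j|>w$ and no $N_t$ is too large, the first $w$ steps create at least $w-1$ disagreements. Azuma's inequality gives

$$\Pr[|D_j|>w]\le e^{-\Omega(w)}+(d+1)e^{-n/200}.\tag{9}$$

Take $w$ to be a large constant times $L$, and then take $c$ small enough that $w\le\min\{d/4,n/200\}$. Equation (7) at $t=d/4$, Eq. (8), and the sum of Eq. (9) over all sites can each be made at most $2^{-12L}$. Apply Markov's inequality over the layout, in both time directions. Some condition fails with probability at most $6\cdot2^{-2L}\le2^{-L}$. ∎

### C. The square lattice

*Proof of Theorem 5(b).* Run the dual process from $R$ for four layers. For each edge in the boundary $\partial R$, either its gate is mixed when it is applied, or one of its endpoints has already changed at a mixed gate. Each edge meets seven edges, counting itself. So there are always at least $|\partial R|/7$ mixed gates.

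Route each pair in $R\times([n]\setminus R)$ horizontally and then vertically. Every route crosses $\partial R$, and each edge carries at most $n^{3/2}$ routes. Hence $|\partial R|\ge\rho(R)/(2\sqrt n)$.

If $X_t$ counts the mixed gates up to time $t$, then $z^{|R_t|}\theta(z)^{-X_t}$ is a martingale. Since $\theta^\beta\le1-\beta(1-\theta)$, Lemma 5 applies with $b=4$ and $\beta=1/(14\sqrt n)$.

*Extinction.* Let $R'_t$ be a dual process started from a single qubit. While it is proper, it meets a mixed gate in every four layers. It reaches $[n]$ with probability at most $4^{1-n}$. Since $\theta(2)=4/5$,

$$\mathbb E\big[2^{|R'_t|};\ R'_t\ne\emptyset\big]\le\eta_t:=2(4/5)^{\lfloor t/4\rfloor}+4\cdot2^{-n}.$$

Start $R'$ at qubit $i$ and run it through the layers in reverse order. Reversibility gives
$$1+3\Pr[i\in R_t]=\langle\chi_{\{i\}},P_t\cdots P_1h\rangle=\mathbb E\,2^{|R'_t|}\le1+\eta_t.$$
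Thus $\Pr[R_t\ne\emptyset]\le n\eta_t$, which gives (M2). Lemma 5 has $t_0=O(\sqrt n\log n)=O(cd)$, so for small $c$ it gives $Z'\le2^{-\Omega(d)}$. This proves (M1).

*Disagreements.* Let $j$ lie in layer $t_j$. Let $S^*$ be the trajectory obtained by forcing the outputs of $j$ to zero. The update rule is monotone, so $S^*\le S(\xi)$ and $S^*\le S(\xi^j)$. For a wire $e=(t_j+t,i)$, this gives

$$\Pr[e\in D_j]\le2\big(\Pr[S^*_e=0]-\Pr[S_e=0]\big).$$

The law of $S$ at any time is a mixture of the measures $\pi\chi_R$, so $\Pr[S_e=0]\ge1/4$.

By duality and the supermartingale property at $z=2$, we have $\mathbb E\chi_R(S_{t_j})\le2^{|R|}$ for every $R$. Equivalently, $S_{t_j}$ vanishes on $R$ with probability at most $2^{-|R|}$. Forcing at most two bits to zero gives $\mathbb E\chi_R(S^*_{t_j})\le4\cdot2^{|R|}$. Run $R'$ backward from $e$ for $t$ layers. Then

$$4\Pr[S^*_e=0]=\mathbb E\,\chi_{R'_t}(S^*_{t_j})\le1+4\eta_t.$$

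It follows that $\Pr[e\in D_j]\le2\eta_t$. The disagreement therefore ends within $t$ layers except with probability $2n\eta_t$. In that case its light cone contains $O(t^3)$ wires. Choosing $t=O(L)$ proves (M3) with $w=O(L^3)$, which is at most $d/4$ for small $c$. ∎
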